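# Limits of Subclass-Size Criteria for Active Learning of Causal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An intervention on one variable splits a Markov equivalence class into subclasses. He and Geng (2008) choose each intervention from the sizes of these subclasses, by a minimax or a maximum entropy criterion. We ask how much a better criterion could achieve when interventions are error-free, the true graph is uniformly distributed over its class, and the cost is the expected number of interventions. We call a design monotone if it never chooses a variable when a neighbor across an undirected edge gives a strictly more even split, in the sense of majorization. We construct a chordal graph with at most $n$ nodes on which every monotone design costs $\Omega(\log n/\log\log n)$ times the optimum, even if it is randomized and otherwise makes arbitrary use of the graph. Both designs of He and Geng are monotone and are within a factor $2\log_2 n$ of the optimum. Hence no monotone design improves their worst-case approximation ratio by more than a factor $O(\log\log n)$. For the minimax design we show that the ratio is $\Theta(\log n)$, even when all cliques have at most four nodes.

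**Keywords:** active learning, causal networks, intervention, lower bound, majorization, Markov equivalence class, optimal design

## 1. Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The undetermined edges form chordal chain components (Andersson et al., 1997), and experiments are needed to orient them. He and Geng (2008) proposed to count, for each variable, the DAGs that would remain after each outcome of manipulating it. Their minimax design minimizes the largest count, and their maximum entropy design maximizes the entropy of the normalized counts. Both serve as baselines for later methods (Squires et al., 2020), and each count can now be computed in polynomial time (Wienöbst et al., 2023).

Guarantees for sequential designs are known in several forms. For trees, Greenewald et al. (2019) showed that manipulating a central node costs at most twice the optimum in expectation. Under the uniform prior on a tree, the minimax design chooses such a node. They also showed that an information-greedy rule can be exponentially suboptimal in their Bayesian model. For general graphs, Squires et al. (2020) and Porwal et al. (2022) gave lower bounds on the number of interventions needed to verify a DAG. Choo et al. (2022) gave a separator algorithm within a factor $O(\log n)$ of that number. Their matching lower bound applies to the optimal design too, so it does not separate any design from the optimum.

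Greedy splitting has also been studied for abstract decision trees. With $N$ hypotheses and binary tests, it can lose a factor $\Omega(\log N/\log\log N)$ (Kosaraju et al., 1999; Dasgupta, 2004), which is tight for the uniform prior (Li et al., 2020). Blanc et al. (2020) gave Boolean functions that defeat all impurity-based splitting rules at once, and our aim is similar to theirs. The abstract identification examples choose their hypotheses and tests freely. In causal learning, one chordal graph determines both, and every orientation without cycles or v-structures must be counted.

In this paper, we show that a nearly logarithmic loss follows from the preference for even splits itself, however evenness is measured. On our graphs the optimal expected cost is $O(k)$, while every monotone design needs $\Omega(k^2)$ interventions for almost all DAGs. Here $k$ is of order $\log n/\log\log n$. To our knowledge, no lower bound covering all such criteria was known for causal design. We also determine the order of the approximation ratio of the minimax design.

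Section 2 defines the model and monotone designs. Section 3 treats the two original criteria, and Section 4 gives the general lower bound. Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. Sequential Designs and Subclass Sizes

Let $G$ be a connected chordal graph with $n\ge2$ nodes. Write $[G]$ for the set of its orientations with no directed cycle and no v-structure. This is a Markov equivalence class with essential graph $G$. The true DAG $D$ is drawn uniformly from $[G]$.

Manipulating a node $x$ reveals its parent set $pa(x)$. The *history* is the list of manipulated nodes and their answers. The *current class* $\mathcal S$ consists of the DAGs that agree with the history. A *design* manipulates one node at a time until $|\mathcal S|=1$, and its *cost* is the expected number of interventions. The least possible cost is $\mathrm{OPT}(G)$.

An edge is *undirected* if both of its directions occur in $\mathcal S$. We use two known results.

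**Lemma 1** *(He and Geng, 2008; Hauser and Bühlmann, 2012) The connected components formed by the undirected edges are induced chordal subgraphs. The members of $\mathcal S$ are obtained by choosing a member of $[C]$ independently for each such chain component $C$.*

**Lemma 2** *(Porwal et al., 2022) If $G$ has $r$ maximal cliques, then at least $(n-r)/2$ nodes must be manipulated to identify any member of $[G]$.*

A node $x$ splits $\mathcal S$ into $M(x)$ nonempty subclasses according to $pa(x)$. Let their relative sizes be $p_1(x)\ge p_2(x)\ge\cdots$, extended by zeros. The Rényi entropy of order $\alpha$ is

$$H_\alpha(x)=\frac1{1-\alpha}\log_2\sum_{i=1}^{M(x)}p_i(x)^\alpha ,$$

with the limiting values at $\alpha=1$ and $\alpha=\infty$. A *design of order $\alpha$* maximizes $H_\alpha$, either over all nodes or within a chain component that has an edge. Ties are broken arbitrarily. Order $1$ gives the maximum entropy design and order $\infty$ gives the minimax design. Order $2$ minimizes the expected size of the next class.

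**Definition 3** *A node $v$ dominates a node $u$ in the current class if*

$$\sum_{i=1}^m p_i(v)<\sum_{i=1}^m p_i(u)\qquad\text{for all } m=1,\dots,M(u).$$

*A design is monotone if it never manipulates a node that is dominated by a neighbor across an undirected edge.*

Domination is a strict form of majorization (Marshall et al., 2011). Maximizing any strictly Schur-concave function of the sizes therefore gives a monotone design. This includes the orders $0<\alpha<\infty$. Taking $m=1$ and $m=M(u)$ shows that the orders $\infty$ and $0$ are monotone as well. A monotone design may change its criterion at every step, use random bits, and spend unlimited computation on choosing among undominated nodes.

For instance, in Example 1 of He and Geng (2008), the sizes $(3,3,2,2,1,1)$ dominate $(6,2,2,1,1)$, $(8,2,1,1)$ and $(10,2)$. This is why their two criteria agree there.

## 3. The Minimax and Maximum Entropy Designs

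We first record an upper bound against which to measure the lower bounds. It combines the usual halving analysis of greedy search with Lemma 2.

**Proposition 4** *For $1\le\alpha\le\infty$, a design of order $\alpha$ has cost at most*

$$\log_2|[G]|\le 2\,\mathrm{OPT}(G)\log_2 n .$$

*From any current class $\mathcal S$, the minimax design always stops within $\log_2|\mathcal S|$ steps.*

For the minimax design, the logarithmic factor is necessary.

**Theorem 5** *Fix $1<\alpha\le\infty$. There are arbitrarily large connected chordal graphs with clique number four and $\mathrm{OPT}\le4$ on which every design of order $\alpha$ has cost $\Omega(\log n)$. The implied constant depends only on $\alpha$.*

**Example 1.** The graphs for Theorem 5 have integer parameters $\beta$, $\lambda$ and $T$. Take a complete $\beta$-ary tree of depth $T$, and join all its nodes to two adjacent nodes $a_1,a_2$. For each tree node $w$ of depth $T$ and each $j\in\{1,2\}$, add $\lambda$ nodes adjacent only to $w$ and $a_j$. We call these nodes *tags*, and we denote the graph by $F_T$.

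For large $\lambda$, most DAGs begin with a triangle $\{y,w,a_j\}$, where $y$ is a tag. Manipulating $a_{3-j}$ then reveals $w$ at once. However, each of $a_1,a_2$ is the source with probability about $1/8$, so each has a large subclass. The minimax design therefore descends the tree one level at a time.

## 4. A Lower Bound for All Monotone Designs

In Example 1 the useful nodes have high Shannon entropy, so a change of criterion finds them. Our main result gives graphs on which no such change helps.

**Theorem 6** *For every sufficiently large integer $k$, there is a connected chordal graph $G_k$ with at most $k^{88k}$ nodes and clique number $10k+1$ such that*

(i) *$\mathrm{OPT}(G_k)\le12k$, and*

(ii) *every monotone design, deterministic or randomized, makes at least $k^2/3$ interventions with probability $1-O(1/k)$, where the implied constant is absolute.*

*Hence, for every large $n$, there is a graph with at most $n$ nodes on which all monotone designs cost $\Omega(\log n/\log\log n)$ times the optimum.*

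The construction extends Example 1 in three ways. First, there are $8k$ candidate shortcuts $a_j$, and only one of them works. One intervention reveals which one, but each candidate taken alone rarely gives much information. Second, additional nodes make the next tree node dominate every candidate. Third, we nest $k$ such searches. Their large cliques are linked so that the cost of ordering a clique is paid only once.

### 4.1 The Graph

Put

$$d=8k^4,\qquad \beta=k^8,\qquad \Gamma=\beta^k,\qquad \omega=10k+1 .$$

Take a complete $d$-ary tree with levels $0,\dots,k$, and call its vertices *hubs*. Divide the children of each hub into $8k$ *types*, with $k^3$ children of each type. We process the hubs from the root downward. A hub $h$ of level $i$ receives the following nodes, in order, where $q=10k-2i$.

1. **Clique.** Add a clique $Q=\{c_1,\dots,c_q\}$. If $i<k$, put
$$a_j=c_j\ \ (1\le j\le8k),\qquad \rho=c_{8k+1},\qquad K=Q\setminus\{\rho\},\qquad B_j=K\setminus\{a_j\}.$$
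Each $B_j$ has $q-2$ nodes and contains $c_q$. If $h$ is a child of type $j$, let $b_1,\dots,b_q$ be the nodes of its parent's set $B_j$, in their order. Join $c_s$ to $b_{s'}$ exactly when $s\le s'$.

2. **Tree.** If $i<k$, grow a complete $\beta$-ary tree $R$ of depth $k$ from the root $\rho$, and join all its nodes to $K$. We call the children of a node in $R$ its *successors*.

3. **Tags.** If $i<k$, then for each $w\in R$ of depth $t\le k-1$ and each $j$, add $\Gamma^2\beta^{k-1-t}$ *tags of type $j$*. Each has neighbor set $B_j\cup\{w\}$.

4. **Pads.** If $i<k$, then for each edge $ww'$ of $R$, add $\Gamma^5$ *pads* with neighbor set $\{w,w'\}$.

5. **Pendants.** If $i=k$, add a node $g$ joined to $Q$, and then $\Gamma^{10}$ *pendants* adjacent only to $g$.

This is the graph $G_k$. The symbols $Q,K,R,b_s$ and so on always refer to the hub under discussion. The earlier neighbors of a node in this construction are its *default parents*. They form a clique, so $G_k$ is chordal.

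Write $N[x]$ for $x$ together with its neighbors. The maximal cliques are the sets

$$\{c_1,\dots,c_s,b_s,\dots,b_q\},\qquad K\cup\{w,w'\}\ \ (ww'\text{ an edge of }R),\qquad Q\cup\{g\},$$

and the sets $N[x]$ for tags, pads and pendants $x$. The largest has $\omega$ nodes.

For large $k$, a hub has at most $2\Gamma$ tree nodes and at most $\Gamma^3$ tags. At most $\Gamma^7$ nodes of $G_k$ are not pendants, and there are at most $\Gamma^{11}=k^{88k}$ nodes in all. Since $\log\omega!\sim10k\log k$, we also have

$$\beta+2\le\omega!,\qquad(\beta+2)\,\omega!\le\Gamma^2,\qquad\beta(\omega!)^2\le\Gamma^3. \tag{1}$$

### 4.2 Typical DAGs

A *typical* DAG is specified by the following coordinates.

- A path $h_0,\dots,h_k$ of hubs from the root. Its step from $h_i$ is given by a type $j_i$ and an *index* among the $k^3$ children of that type.
- For each $i<k$, a tag $y$ of type $j=j_i$ in $h_i$, attached at a tree node $w$, and a node $f$ that is either $a_j$ or a successor of $w$.
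- A pendant $e$ of $h_k$ and an order of the clique $Q$ of $h_k$.

Its parent sets are as follows. In $h_k$, the pendant $e$ has no parent and $pa(g)=\{e\}$. Each node of $Q$ has as parents $g$ and the nodes before it in the chosen order. For each of $h_1,\dots,h_k$,

$$pa(b_s)=\{c_1,\dots,c_s,b_{s+1},\dots,b_q\}. \tag{2}$$

In each $h_i$ with $i<k$,

$$\begin{gathered}
pa(y)=B_j,\qquad pa(w)=B_j\cup\{y\},\qquad pa(f)=B_j\cup\{w\},\\
pa(a_j)=B_j\cup\{w,f\}\quad\text{if } f\ne a_j,\\
pa(x)=K\cup\{\text{the neighbor of $x$ toward $w$ in $R$}\}\quad\text{for } x\in R\setminus\{w,f\}.
\end{gathered} \tag{3}$$

All other nodes have their default parents.

**Lemma 7** *The typical DAGs belong to $[G_k]$ and form a fraction at least $1-k^{-6}$ of it. Moreover, $\log|[G_k]|=O(k^2\log k)$.*

Identify the hubs of each level with one another. Encode $y$ by $w$ and a serial number, and encode $f$ by a number in $\{0,\dots,\beta\}$. Given that $D$ is typical, its coordinates are then independent and uniform. Every depth of $R$ from $0$ to $k-1$ carries the same number of tags. Hence the depths $t_0,\dots,t_{k-1}$ of the chosen nodes $w$ are independent and uniform on $\{0,\dots,k-1\}$.

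A good design needs only three interventions in each $h_i$ with $i<k$. Manipulating $c_q$ reveals the next hub and its type $j$. Then $a_j$ reveals $w$ and $f$, and $w$ reveals $y$.

### 4.3 Domination of the Useful Interventions

For a typical DAG, we *mark* the following nodes of the hubs on its path: all of $Q$, the tree path $\rho=x_0,x_1,\dots,x_{t_i}=w$, and the nodes $f,y,g,e$. Every unmarked node has its default parents. Every marked node outside the clique $Q$ of the root hub points to one of its default parents. Thus the answer of a node shows whether it is marked.

The *current hub* starts at $h_0$. It moves from $h_i$ to $h_{i+1}$ when a node of $B_{j_i}$ in $h_i$ is manipulated. An intervention is *lucky* if its target is a marked node in a hub below the current one.

A history produced by a typical DAG is *regular* if

- it has fewer than $k^2$ interventions, none of them lucky,
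- its current hub $h$ has level $i<k$, and
- the marked nodes of $h$ manipulated so far are exactly $x_0,\dots,x_{t-1}$, for some $0\le t\le\min\{t_i,k-2\}$.

We then call $v=x_t$ the *frontier*. By (2) and (3), the current hub, luck, regularity and the frontier can all be read from the history.

**Lemma 8** *Consider a regular history with current hub $h$ and frontier $v=x_t$.*

(i) *Given the history and that $D$ is typical, each node of $h$ outside $K\cup\{x_0,\dots,x_t\}$ is marked with probability at most $2/d$.*

(ii) *If at most a fraction $k^{-5}$ of the current class is atypical, then for every $a\in K$ the edge $av$ is undirected and $v$ dominates $a$.*

Part (ii) keeps a monotone design away from $K$, and part (i) shows that guessing a deeper node rarely works. The design must therefore descend $R$ one level at a time, which takes about $k/2$ interventions per hub on average.

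## 5. Conclusions

Among monotone designs, the best worst-case approximation ratio for the expected number of interventions lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. The two designs of He and Geng already achieve the upper bound, and the minimax design has ratio $\Theta(\log n)$. Any design with ratio $o(\log n/\log\log n)$ must sometimes choose a node that is worse than one of its neighbors under every Rényi entropy.

The results concern error-free interventions on single nodes and the uniform prior. They do not cover designs that violate monotonicity, for example by looking several steps ahead. The graphs $G_k$ are very large, so Theorem 6 limits general guarantees and does not predict performance on small networks. We leave open the remaining factor $\log\log n$, and the best ratio of a monotone design when the clique number is bounded.

## Appendix A. Proofs of Theorems

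A node set is *ancestral* in a DAG if no edge enters it from outside. We begin with two elementary lemmas. The second is a form of the clique-picking decomposition of Wienöbst et al. (2023).

**Lemma 9** *Let $G$ be connected and chordal, and let $D\in[G]$.*

(i) *A node $x$ and its descendants form the component of $G-pa(x)$ that contains $x$. In particular, $D$ has exactly one source.*

(ii) *Some maximal clique is ancestral.*

(iii) *If $N[y]$ is a clique, $y\to x$, and $x$ has a neighbor in every component of $G-N[y]$, then $N[y]$ is ancestral.*

**Proof** (i) All descendants lie in that component. Suppose that $u\ne x$ is not a descendant and is adjacent to the last node of a directed path from $x$. Then $u$ points to that node. As there is no v-structure, $u$ is adjacent to the preceding node of the path, and so points to it too. Repeating this gives $u\in pa(x)$.

(ii) Let $F$ be an ancestral clique, possibly empty, that is not maximal. Let $x$ be the first common neighbor of $F$ in a topological order. A parent of $x$ outside $F$ would be an earlier common neighbor. So $F\cup\{x\}$ is an ancestral clique, and we can repeat the step.

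(iii) We have $pa(x)\subseteq N[y]$, so by (i) all nodes outside $N[y]$ are descendants of $x$. Suppose that $u\to u'$ with $u\notin N[y]$ and $u'\in N[y]$. Then $u'\notin\{x,y\}$. If $u'\to x$, there is a directed cycle. If $x\to u'$, then $y\to u'\leftarrow u$ is a v-structure. ■

A *layering* is an ordered partition of the nodes into blocks $A_0,A_1,\dots$ with two properties for each $i\ge1$:

- all nodes of $A_i$ have the same set $S_i$ of neighbors in earlier blocks, and $S_i$ is a clique;
- no node of a later block that has a neighbor in $A_i$ is adjacent to all of $S_i$.

A single node is a valid block if it forms a maximal clique with its earlier neighbors. Whenever we append nodes *singly*, this is the condition being used.

**Lemma 10** *Given a layering, the members of $[G]$ in which $A_0$ is ancestral are obtained exactly as follows. Orient each block without cycles or v-structures, and direct all other edges from earlier to later blocks.*

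**Proof** Such an orientation is acyclic, and its parent sets are cliques. Conversely, suppose that $A_0\cup\dots\cup A_{i-1}$ is ancestral, and let $x\in A_i$ have a neighbor $x'$ in a later block. Some $u\in S_i$ is not adjacent to $x'$. Since $u\to x$, we must have $x\to x'$. Thus $A_0\cup\dots\cup A_i$ is ancestral, and the claim follows by induction. ■

**Proof of Proposition 4.** We first show that each chain component $C$ with an edge has a node $x$ with $p_1(x)\le1/2$. By Lemma 1 we may work in $[C]$.

Suppose that every node has a parent set occurring in more than half of $[C]$. Any two of these sets occur together in some DAG, so they define an orientation of $C$. It has no directed triangle, because the parent sets of two nodes determine all three edges of a triangle. Since $C$ is chordal, the orientation is acyclic. Its source $u$ is then the source in more than half of $[C]$.

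But in each DAG with source $u$, the second node $x$ of a topological order has $pa(x)=\{u\}$. Reversing $u\to x$ gives a member of $[C]$ with $pa(u)=\{x\}$, from which the original can be recovered. So $u$ is the source in at most half of $[C]$, a contradiction.

The minimax design therefore at least halves the class at each step. For $\alpha\ge1$, the chosen node has $H_1\ge H_\alpha\ge1$, because $H_\alpha$ is nonincreasing in $\alpha$ and some candidate has $H_\infty\ge1$. A step lowers $\log_2|\mathcal S|$ by $H_1$ in expectation. Hence the cost is at most $\log_2|[G]|$.

By Lemma 2, it remains to show that $|[G]|\le n^{n-r}$. In any $D\in[G]$, the cliques $\{x\}\cup pa(x)$ are distinct and include all maximal cliques. So exactly $n-r$ of them are not maximal.

Grow an ancestral set $A$ from the empty set. If some $x\notin A$ forms a maximal clique with its neighbors in $A$, then these neighbors are exactly its parents, and we add the first such node. Otherwise we record and add a node whose parents all lie in $A$. Exactly $n-r$ nodes are recorded, and their sequence determines $D$. ■

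**Proof of Theorem 5.** Put $\gamma=\alpha/(\alpha-1)$, with $\gamma=1$ for $\alpha=\infty$. From $p_1^\alpha\le\sum_i p_i^\alpha\le p_1^{\alpha-1}$ we get

$$-\log_2p_1\le H_\alpha\le-\gamma\log_2p_1. \tag{4}$$

Fix an integer $\beta>2\cdot9^\gamma$, and let $\lambda=3\beta T$. Then $F_T$ has $n=\Theta(T\beta^T)$ nodes. We keep $\lambda$ fixed while considering $F_t$ for $1\le t\le T$.

Call a DAG of $[F_t]$ *special* if some tag $y$ has a child. Let $N[y]=\{y,w,a_j\}$, and let $w'$ be the tree neighbor of $w$. Every component of $F_t-N[y]$ has neighbors of both $w$ and $a_j$, so $N[y]$ is ancestral by Lemma 9(iii).

There is a layering that begins with $N[y]$ and $\{a_{3-j},w'\}$. It continues singly with the other tree nodes in order of distance from $w$, and then with the other tags. The triangle has four orders in which $y$ is not last. So each tag accounts for eight DAGs, in which no other tag has a child. There are thus $16\lambda\beta^t$ special DAGs.

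The other DAGs correspond to orientations of the graph without tags. That graph has at most $2\beta^t$ maximal cliques, and each begins a layering whose other blocks are single nodes. By Lemmas 9(ii) and 10, there are at most $48\beta^t$ such DAGs. They form a fraction at most $3/\lambda=1/(\beta T)$ of the class.

Let $t\ge2$, and let $\rho$ be the root of the tree. The special DAGs split equally among the $\beta$ parent sets $\{a_1,a_2,\rho'\}$ of $\rho$, where $\rho'$ is a tree neighbor of $\rho$. Hence $p_1(\rho)\le2/\beta$.

Each $a_j$ is the source in one eighth of the special DAGs. Every remaining node belongs to one of the $\beta$ branches at $\rho$, counting a tag with its tree node. Its parent set is the same in all special DAGs whose tag lies in another branch. Thus $p_1(x)>1/9$ for all $x\ne\rho$. By (4), the design manipulates $\rho$.

Suppose that the answer is $\{a_1,a_2,\rho'\}$. By Lemma 9(i), the branch of $\rho'$ together with $a_1,a_2$ is ancestral. The other nodes can be appended singly, so the new class is a copy of $[F_{t-1}]$. Every special DAG of $[F_T]$ therefore requires at least $T-1$ interventions, and the cost is $\Omega(\log n)$.

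For the bound on $\mathrm{OPT}$, manipulate $a_1$ and $a_2$. Then manipulate a tree node of depth $T$ among their parents, if there is one. For a special DAG this node is $w$. The answers exhibit $y$ as a parent and orient both nontrivial blocks, so they identify the DAG.

If the DAG is not yet identified, continue with the minimax design. This takes at most $\log_2((16\lambda+48)\beta^T)\le\beta T$ further steps, and it happens with probability at most $1/(\beta T)$. So $\mathrm{OPT}\le4$. ■

**Proof of Lemma 7.** We describe a layering starting from each maximal clique.

For a hub $h$, let $U_h$ consist of the nodes of $h$, the nodes of all hubs below it, and $b_1,\dots,b_q$. If $h$ has a tree, let $R^+$ be $R$ with $b_q$ attached to $\rho$. Every node of $R^+$ is adjacent to all of $K$. For the root hub, omit the nodes $b_s$ throughout. Put

$$L_j=\{a_j\}\cup R^+\cup\{\text{tags of type $j$ in $h$}\}.$$

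Suppose that $K$ and a subtree of $R^+$ with at least one edge have been placed. To *finish* $h$, append singly the other nodes of $R^+$ in order of distance from that subtree. Then append $b_{q-1},\dots,b_1$, and then the remaining nodes of $U_h$ in construction order. The nodes of this last group receive their default parents.

Now suppose that exactly $U_{h'}$ has been placed, where $h'$ is a child of $h$ of type $j$. Then $L_j$ is a valid next block, with earlier neighbors $B_j$. Indeed, the only later nodes adjacent to all of $B_j$ are the nodes $c_1$ of the other children of type $j$, and these have no neighbor in $L_j$. We can then finish $h$ and repeat up to the root. We call this the *upward continuation* from $U_{h'}$.

A maximal clique $F$ created by the hub $h$ extends to $U_h$ as follows.

(a) If $F=K\cup\{w,w'\}$, finish $h$. If $F=\{c_1,\dots,c_s,b_s,\dots,b_q\}$ or $F=Q\cup\{g\}$, append singly the missing nodes $b_{s'}$ in decreasing order, and then the rest of $U_h$ in construction order.

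(b) If $F=N[y]$ for a tag of type $j$ at $w$, append the block consisting of $a_j$ and the neighbors of $w$ in $R^+$. Then finish $h$. This block is a star, so it has at most $\beta+2$ orientations without v-structures.

(c) If $F=N[z]$ for a pad $z$, append the block $K$ and finish $h$.

(d) If $F=N[e]$ for a pendant $e$, append the block $Q$. Then append singly $b_q,\dots,b_1$ and the other pendants.

In (b), (c) and (d), the earlier neighbors of the second block are the neighbors of $y$, $z$ or $e$. The only later nodes adjacent to all of them are copies of $y$, $z$ or $e$, which have no neighbor in the block. So these blocks are valid. The upward continuation completes each layering.

A DAG whose source is a pendant is described by layering (d). Apart from the pendant and the order of $Q$, its free choices are the orientations of one block $L_{j_i}$ for each $i<k$.

The graph induced on $L_j$ consists of $R^+$, the node $a_j$ joined to all of $R^+$, and $Y=k\Gamma^2\beta^{k-1}$ tags of degree one. Suppose that its source is a tag $y$ at $w$. It has a layering consisting of $\{y,w\}$, the star in (b), and single nodes. Its orientation is therefore determined by the root $f$ of the star. The choices in which $f$ is $a_j$ or a successor of $w$ give exactly (2) and (3). There are $W=(\beta+1)Y$ such choices, so the number of typical DAGs is

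$$N^\circ=d^k\,\Gamma^{10}\,(8k)!\,W^k .$$

At most $Y$ other orientations of $L_j$ have a tag as source. If no tag is the source, all tags are childless. Each triangle of $\{a_j\}\cup R^+$ begins a layering of that graph whose other blocks are single nodes, so there are at most $6|R|\le Y$ such orientations. Hence $L_j$ has at most $(1+2/\beta)W$ orientations in all. At most $(1+2/\beta)^kN^\circ$ DAGs thus have a pendant as source.

The remaining DAGs correspond to orientations of $G_k$ without its pendants. That graph has at most $\Gamma^7$ maximal cliques. By Lemma 9(ii), the layerings (a)–(c) and (1), the number of these DAGs is at most

$$\Gamma^7(\omega!)^2(1+2/\beta)^kW^k\le2N^\circ/\beta .$$

The atypical fraction is therefore at most $(1+2/\beta)^k-1+2/\beta\le k^{-6}$. Finally, $\log W=O(k\log k)$ gives $\log|[G_k]|=O(k^2\log k)$. ■

**Proof of Lemma 8.** Let $X$ be the set of manipulated nodes in $h$ or below it, other than $x_0,\dots,x_{t-1}$. Then $|X|<k^2$, and $X$ is disjoint from $K\cup\{x_0,\dots,x_t\}$. By (2) and (3), a typical DAG agrees with the history exactly when

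1. its path passes through $h$, and its coordinates at levels less than $i$ give the observed answers at nodes neither in $h$ nor below it;
2. its node $w$ in $h$ lies in the subtree of $R$ rooted at $v$; and
3. no node of $X$ is marked.

Let $\pi^*$ be the uniform distribution on typical DAGs satisfying conditions 1 and 2. Under $\pi^*$, the next hub is uniform among the $d$ children of $h$. The depth of $w$ is uniform on $\{t,\dots,k-1\}$, and given its depth, $w$ is uniform in the subtree of $v$.

Under $\pi^*$, a node of a lower hub is marked with probability at most $1/d$. A tree node other than $x_0,\dots,x_t$ is marked only if it lies strictly below $v$, and either $w$ is in its subtree or it equals $f$. This has probability at most $2/\beta\le1/d$. A tag is marked with probability at most $\Gamma^{-2}\le 1/d$, and a pad is never marked. Condition 3 therefore fails with probability at most $k^2/d=1/(8k^2)$. Conditioning on it at most doubles any probability, which proves (i).

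For (ii), let $\pi$ be the uniform distribution on the current class $\mathcal S$. For every set $E$ of typical DAGs, the preceding estimate and the hypothesis give

$$\pi^*(E)-k^{-2}\le\pi(E)\le2\pi^*(E). \tag{5}$$

Fix $a\in K$, and define

$$\Phi_x(\tau)=\sum_m\min\{p_m(x),\tau\}.$$

We will show that

$$\Phi_v(\tau)>\Phi_a(\tau)\qquad\text{for }0<\tau\le1/(4d). \tag{6}$$

We divide the subclasses of $a$ into three groups and compare them with three disjoint groups of subclasses of $v$. We use the following fact: numbers with sum at least $\mu$, each at most $\theta$, contribute at least $\mu\min\{1,\tau/\theta\}$ to such a sum.

*First group.* Take the subclasses of $a$ that contain a typical DAG with $a\in B_{j_i}$. By (2), the next hub determines $pa(a)$ in such a DAG. So there are at most $d$ of these subclasses, and they contribute at most $d\tau$.

Compare the subclasses $pa(v)=K\cup\{v'\}$, where $v'$ is a successor of $v$. Since $t\le k-2$, we have $\pi^*(w\ne v)\ge1/2$. By (5), the typical parts of these subclasses have total probability at least $1/4$, and each has probability at most $2/\beta$. They contribute at least

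$$\min\{1/4,\ \beta\tau/8\}\ge d\tau .$$

*Second group.* Take the other subclasses of $a$ whose parent set contains no tag. A typical DAG in them has $a=a_{j_i}$, so their total probability is at most $2/(8k)+k^{-5}\le3/(8k)$.

Each of these parent sets lies in a clique $K\cup\{w,w'\}$, or in a maximal clique linking $h$ to its parent or to a child. So their number is at most

$$2^\omega\big(2\Gamma+(d+1)\omega\big)\le\Gamma^2/(8k).$$

This group contributes at most $\min\{3/(8k),\ \Gamma^2\tau/(8k)\}$.

Compare the subclasses $pa(v)=B_j\cup\{y\}$, where $j$ is any type and $y$ is a tag of that type at $v$. Since $\pi^*(w=v)\ge1/k$, their typical parts have total probability at least $1/(2k)$. Each has probability at most $2/\Gamma^2$. They contribute at least $\min\{1/(2k),\ \Gamma^2\tau/(4k)\}$, which is strictly more.

*Third group.* The remaining subclasses of $a$ have $y\to a$ for some tag $y$, which must belong to $h$. Let $y$ have type $j$. The components of $G_k-N[y]$ are

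- the other tags with the same neighbors as $y$,
- for each child hub of type $j$, the nodes in it and below it, and
- one component containing $a_j$.

Since $a\in B_j$, it has a neighbor in each component. By Lemma 9(iii), the DAG is described by layering (b).

Let $N_{\rm out}$ be the number of orientations of the blocks of the upward continuation from $U_h$ that agree with all answers outside $U_h$. For the root hub, put $N_{\rm out}=1$. A typical member of $\mathcal S$ shows that $N_{\rm out}\ge1$.

There are at most $\Gamma^3\,\omega!\,(\beta+2)\le\Gamma^5$ choices for the tag and the orientation inside $U_h$. Each choice fixes $pa(a)$ and has at most $N_{\rm out}$ extensions in $\mathcal S$. This group therefore contributes at most

$$\Gamma^5\min\{N_{\rm out}/|\mathcal S|,\ \tau\}. \tag{7}$$

Since $\beta>k^2$, some successor $v'$ of $v$ is such that neither $v'$ nor any pad on $vv'$ has been manipulated. For each such pad $z$, use layering (c) with the order $z,v,v'$ and any order of $K$. The nodes $x_0,\dots,x_{t-1}$ receive their observed parents, the nodes $b_s$ receive the parents (2), and the nodes of $X$ receive their default parents. No other node of $U_h$ has been manipulated.

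Hence at least $N_{\rm out}$ members of $\mathcal S$ have $pa(v)=\{z\}$. These $\Gamma^5$ subclasses contribute at least (7), and (6) follows. We have also found members of $\mathcal S$ with $a\to v$ and with $v\to a$, so this edge is undirected.

Every typical member of $\mathcal S$ lies in one of the first two groups for $v$. Consequently,

$$p_1(v)\le2/\beta+k^{-5}\le1/(4d).$$

Let $m\le M(a)$ and $\tau=p_m(a)$. If $\tau>1/(4d)$, each of the $m$ largest subclasses of $a$ is larger than every subclass of $v$. Otherwise (6) gives

$$\sum_{s\le m}p_s(v)\le m\tau+1-\Phi_v(\tau)<m\tau+1-\Phi_a(\tau)=\sum_{s\le m}p_s(a),$$

where we used $1-\Phi_x(\tau)=\sum_s\max\{p_s(x)-\tau,0\}$. Thus $v$ dominates $a$. ■

**Proof of Theorem 6.** (i) Follow the hubs from the root, making the three interventions of Section 4.2 in each hub of level less than $k$. In the last hub, manipulate $g$ and all $8k$ nodes of $Q$. This takes $11k+1$ interventions.

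If $D$ is typical, the answers identify it within the whole class. Indeed, $pa(g)=\{e\}$ shows that the pendant $e$ is the source, so layering (d) applies. The answers give the order of $Q$. In each block $L_j$, they give the source $y$ and the root $f$ of the star.

If an answer does not fit a typical DAG, continue with the minimax design. By Proposition 4 and Lemma 7, the cost is at most

$$11k+1+k^{-6}\,O(k^2\log k)\le12k .$$

(ii) By conditioning on its random bits, we may assume that the design is deterministic. We exclude three events.

The first event is that the atypical fraction of the current class ever exceeds $k^{-5}$. This includes the event that $D$ is atypical, since the final class is $\{D\}$. The fraction is a nonnegative martingale with initial value at most $k^{-6}$. By the maximal inequality, the event has probability at most $1/k$.

The second event is that $D$ is typical and one of the first $k^2$ interventions is lucky. Condition on typicality and on all coordinates except the indices of the child hubs. Condition also on a history of fewer than $k^2$ interventions, none lucky, whose current hub has level $i<k$.

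No node of $B_{j_i}$ in that hub has been manipulated. So the only restriction on the indices at levels $i$ and beyond is that the manipulated nodes in lower hubs are unmarked. Each node in a lower hub can be marked for at most one of the $k^3$ values of the index at level $i$. The next intervention is therefore lucky with probability at most

$$k^{-3}/(1-1/k)\le2k^{-3}.$$

The second event thus has probability at most $2/k$. The same count shows that several indices remain possible after such a history, so the design cannot stop there.

The third event is that $D$ is typical and, after some regular history, the design manipulates a marked node of the current hub outside $K\cup\{x_0,\dots,x_t\}$. By Lemma 8(i), this has probability at most $2k^2/d\le1/k$.

Suppose that none of the three events occurs. We claim that the design makes at least $t_0+\dots+t_{k-1}$ interventions. This is clear if it makes $k^2$ or more. Otherwise no intervention is lucky, and the current hub must reach level $k$ before the design stops.

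When $h_i$ with $i<k$ becomes current, the history is regular with $t=0$. As long as $t<t_i$, Lemma 8(ii) and monotonicity prevent the design from manipulating a node of $K$. The only new marked node of $h_i$ that it can manipulate is then $x_t$. So each intervention either leaves $t$ unchanged or raises it by one, and the history remains regular while $t<t_i$. The design therefore manipulates $x_0,\dots,x_{t_i-1}$ before leaving $h_i$. This proves the claim.

Given that $D$ is typical, $\sum_it_i$ has mean $k(k-1)/2$ and variance less than $k^3/12$. By Chebyshev's inequality, it is at least $k^2/3$ with probability $1-O(1/k)$. This proves (ii).

For large $k$, every monotone design thus has cost at least $k^2/4\ge(k/48)\,\mathrm{OPT}(G_k)$. The last assertion follows by taking the largest $k$ with $k^{88k}\le n$. ■
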